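\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\aate}{\textnormal{\textsc{aate}}}
\newcommand{\amte}{\textnormal{\textsc{amte}}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{A sharp logarithmic law for absolute average and median\\[1mm] treatment effects on Hadamard spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
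\end{center}
\vskip 5mm

\noindent{\bf Abstract}: We determine how much of a randomized experiment's guarantee for real outcomes carries over to outcomes in a Hadamard space. Suppose that the treatment probabilities lie in $[\eta,1-\eta]$, and that in each arm the Horvitz--Thompson mean of any real outcome of unit mean square has standard error at most $\rho$. For fixed potential outcomes of diameter at most one in any Hadamard space, we prove that the distance between the weighted Fr\'echet means estimates the absolute average treatment effect with error at most an absolute constant times $\min\{1,\log(1/\eta)/\log(1/\rho)\}$. Under an angular spread condition, the same rate holds for the absolute median treatment effect. For every $\rho$ and $\eta$, we construct a mechanism and a space on which no estimator has a worst-case error of smaller order. Thus, with fixed overlap, uniform consistency always transfers from the real line to all Hadamard spaces, but the root-$N$ rate does not: there are mechanisms with exactly the means and covariances of complete randomization whose minimax error is of order $1/\log N$. We also give finite-sample confidence intervals, and show that the Euclidean rate is retained on Hadamard manifolds and under mechanisms with bounded conditional influences.

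\vskip 3mm
\noindent{\bf Keywords}: Assignment mechanism; Causal inference; Fr\'echet mean; Geometric median; Hadamard space; Minimax rate.

\section{Introduction}

Outcomes such as distributions, covariance matrices and trees cannot be subtracted, and causal estimands for them have to be built from distances. \citet{Lin2023} treated distributional outcomes, and \citet{Kurisu2024} described effects by geodesics. \citet{Shin2024} defined the absolute average treatment effect ($\aate$) and the absolute median treatment effect ($\amte$) as the distances between the Fr\'echet means, and between the geometric medians, of the two potential outcomes. A main purpose of their weighted estimators was to go beyond complete randomization. They proved strong consistency on proper metric spaces when the units are drawn independently within finitely many strata.

This raises the question of how far beyond complete randomization such estimators can go. For real outcomes the answer is classical, because the mean squared error of a weighted average depends on the assignment mechanism only through its means and covariances. This fact underlies restricted randomization \citep{Grundy1950,Bailey1987}, the measurement of robustness by the top eigenvalue of the assignment covariance \citep{Efron1971,Harshaw2024}, and estimation under interference \citep{Aronow2017}. Fr\'echet means are not linear in the weights, and the example of \citet{Shin2024} shows that they cannot even be computed in two stages.

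Hadamard spaces, the complete geodesic spaces of non-positive curvature, are the usual setting for dimension-free results on Fr\'echet means. \citet{Sturm2003} obtained the parametric rate for inductive means of independent data. \citet{LeGouic2023} obtained it for sample means under a lower curvature bound, and \citet{Escande2023}, \citet{Brunel2025} and \citet{Boukhateb2026} without one. \citet{Schotz2025,Schotz2026} covered medians and weighted samples. The work closest to ours is that of \citet{Rico2026}, who allow dependent data and control the dependence through couplings, with applications to dependency neighborhoods and transport sensitivity.

These studies assume independence, or constrain more of the joint law than its covariance. Results in metric geometry suggest that covariances might say nothing at all: \citet{Izeki2005} showed that the Euclidean comparison behind spectral estimates fails in buildings, and \citet{Kondo2012} constructed Hadamard spaces that contain expanders; see also \citet{Mendel2015}.

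We show that covariances do suffice when there is overlap, and we find the worst-case price up to a constant. For bounded outcomes and fixed overlap, a standard error $\rho$ on the real line becomes an error of order $1/\log(1/\rho)$ for $\aate$, uniformly over all Hadamard spaces. The same holds for $\amte$ under an angular spread condition. Without further information on the mechanism, no estimator can guarantee more, and matching any fixed number of moments of independent coin flips does not help. The upper bound comes from a mixing inequality for convex functions on Hadamard spaces, proved by averaging over units and over assignments at the same time. Complete proofs are in the Supplementary Materials.

\section{Background}

\subsection{Causal inference}

\subsubsection{Potential outcomes}

A \textit{population} consists of a Hadamard space $(M,d)$ and potential outcomes $r_{Ti},r_{Ci}\in M$ for units $i=1,\ldots,N$. The population is fixed, and the only randomness is in the assignment $Z=(z_1,\ldots,z_N)\in\{0,1\}^N$. We observe $r_{Ti}$ if $z_i=1$ and $r_{Ci}$ if $z_i=0$. An estimator is any function of $Z$ and the observed outcomes. It may use knowledge of $M$ and of the law of $Z$.

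\subsubsection{Assignment mechanism}

The assignment mechanism is the law of $Z$, and it does not depend on the potential outcomes. Write $\pi_i=\pr(z_i=1)$, and define the weights of the two arms by
\[
w_{Ti}=\frac{z_i}{\pi_i},\qquad w_{Ci}=\frac{1-z_i}{1-\pi_i}.
\]
In statements about a single arm, $(y_i,w_i)$ stands for $(r_{Ti},w_{Ti})$ or $(r_{Ci},w_{Ci})$, and $\bar w=N^{-1}\sum_iw_i$.

\begin{definition}
Let $\rho\in(0,1)$ and $\eta\in(0,1/2]$. A mechanism has \textit{overlap} $\eta$ if $\eta\le\pi_i\le1-\eta$ for all $i$. It is a \textit{$(\rho,\eta)$-mechanism} if, in addition, both arms satisfy
\begin{equation}\label{rho}
\var\Big(\frac1N\sum_{i=1}^Nw_ia_i\Big)\le\rho^2\,\frac1N\sum_{i=1}^Na_i^2\qquad\text{for all }a\in\mathbb{R}^N.
\end{equation}
\end{definition}

The average on the left is the Horvitz--Thompson mean. Condition (\ref{rho}) says that the largest eigenvalue of $\cov(w)$ is at most $N\rho^2$. For example, balanced complete randomization has $\rho=(N-1)^{-1/2}$. Throughout, we write
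\[
\kappa=\kappa(\rho,\eta)=\min\Big\{1,\frac{\log(1/\eta)}{\log(1/\rho)}\Big\}.
\]
Since $\rho\log(1/\rho)\le1/e<\log2$, we always have $\rho\le\kappa$.

\subsection{Geometric preliminaries}

A complete metric space is a Hadamard space if any two points are joined by a constant-speed geodesic $(p_\tau)_{\tau\in[0,1]}$ such that, for all $y$,
\begin{equation}\label{cat}
d(y,p_\tau)^2\le(1-\tau)d(y,p_0)^2+\tau d(y,p_1)^2-\tau(1-\tau)d(p_0,p_1)^2.
\end{equation}
A function is convex if it is convex along geodesics. We use the following standard facts \citep{Bridson1999,Sturm2003,Bacak2014}.

\begin{itemize}
\item[(G1)] Along a unit-speed geodesic $\gamma$, both $h(s)=d(\gamma(s),y)$ and $h(s)^2-s^2$ are convex. If $y\ne\gamma(0)$, then $-h'(0+)$ is the cosine of the angle between $\gamma$ and the geodesic from $\gamma(0)$ to $y$. Angles satisfy the triangle inequality.
\item[(G2)] If $f$ is convex and Lipschitz, $v\in M$ and $t>0$, then $G=f+d(\cdot,v)^2/(2t)$ has a unique minimizer $p^*$, and $G(p)\ge G(p^*)+d(p,p^*)^2/(2t)$ for all $p$.
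\item[(G3)] A random point $u$ with finitely many values has a unique Fr\'echet mean $v$, and $E\,d(p,u)^2\ge d(p,v)^2+E\,d(v,u)^2$ for all $p$.
\item[(G4)] Weighted Fr\'echet means and geometric medians of a finite set exist. They lie in its closed convex hull, which has the same diameter as the set.
\end{itemize}

The slope of a convex function $f$ at $p$ is
\[
\slope(f,p)=\sup_{q\ne p}\frac{\{f(p)-f(q)\}_+}{d(p,q)}.
\]
By convexity, the ratio does not decrease as $q$ moves toward $p$ along a geodesic. The slope therefore depends only on the values of $f$ near $p$.

\section{Absolute treatment effects under general assignment mechanisms}

\subsection{Definitions and estimators}

For $\alpha=1,2$ and either arm, let
\[
f_\alpha(p)=\frac1{\alpha N}\sum_{i=1}^Nd(p,y_i)^\alpha,\qquad
\hat f_\alpha(p)=\frac1{\alpha N}\sum_{i=1}^Nw_i\,d(p,y_i)^\alpha ,
\]
with minimizers $\mu_\alpha$ and $\hat\mu_\alpha$. The estimands of \citet{Shin2024} are $\aate=d(\mu_{2C},\mu_{2T})$ and, when the medians are unique, $\amte=d(\mu_{1C},\mu_{1T})$. We estimate them by
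\[
T_\alpha=d(\hat\mu_{\alpha C},\hat\mu_{\alpha T}),
\]
with $T_\alpha=0$ if an arm is empty. Our bounds hold for every choice of minimizers. In a stratified experiment, $w_i/N$ is the weight used by \citet{Shin2024} when each stratum is weighted by its share of the units.

\begin{definition}
A population is \textit{bounded} if its $2N$ potential outcomes have diameter at most $1$. For $\theta\in(0,\pi/4]$, it is \textit{$(\theta,\eta)$-spread} if each arm has a geometric median $\mu_1$ with the following property. For every geodesic $\gamma$ starting at $\mu_1$, at most $\eta N/8$ of the units with $y_i\ne\mu_1$ have an angle smaller than $\theta$ between $\gamma$ and the geodesic to $y_i$.
\end{definition}

In a bounded, spread population the medians are unique (Lemma \ref{convert}). Some condition is needed for medians, since on the real line a change in one outcome can move the median across the whole range of the data. No such condition is needed for means.

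\subsection{Minimax rates}

We begin with an inequality for randomly weighted sums of convex functions. It involves only the weights, so it applies equally to survey samples and to exposure indicators under interference.

\begin{theorem}\label{mixing}
Let $\rho\in(0,1)$ and $\eta\in(0,1/2]$. Let $w$ be a random vector with finitely many values in $[0,1/\eta]^N$ that satisfies (\ref{rho}) and $Ew_i=1$ for all $i$. Let $\ell_1,\ldots,\ell_N$ be convex functions on a Hadamard space with Lipschitz constants $L_1,\ldots,L_N$, and put
\[
\bar\ell=\frac1N\sum_i\ell_i,\qquad\hat\ell=\frac1N\sum_iw_i\ell_i,\qquad L^2=\frac1N\sum_iL_i^2.
\]
If $\mu$ minimizes $\bar\ell$, then
\[
\big\{E\,\slope(\hat\ell,\mu)^2\big\}^{1/2}\le51\,\kappa L.
\]
\end{theorem}

The proof is in Section \ref{pfmixing}. For $m$ of order $1/\kappa$, we approximately couple $m$ independent units with $m$ independent assignments so that each of the units is selected by each of the assignments. Averaging over the units gains a factor $m^{-1/2}$ by stability of convex minimization. Averaging over the assignments gains a second factor $m^{-1/2}$ by Sturm's law of large numbers.

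The next result supplies the obstruction.

\begin{theorem}\label{lower}
Let $n\ge2$ and $N\ge8/\eta$. Let $v_1,\ldots,v_N$ be nonzero, pairwise non-proportional vectors that span $\F_q^n$ and are permuted transitively by a group of linear maps. Consider a mechanism under which $\{v_i:z_i=1\}$ fails to span $\F_q^n$ with probability $p_0$. There is a compact Hadamard space on which, for every estimator $T$, some bounded, $(\pi/4,\eta)$-spread population satisfies
\[
\aate=\amte\qquad\text{and}\qquad E|T-\aate|\ge\frac{p_0}{4\sqrt2\,n}.
\]
\end{theorem}

The space is described in Section \ref{building}, and the proof is in Section \ref{pflower}. Together, the two theorems give our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for all $\rho\in(0,1)$, $\eta\in(0,1/2]$ and $\theta\in(0,\pi/4]$.
\begin{itemize}
\item[(a)] Under every $(\rho,\eta)$-mechanism, every bounded population in every Hadamard space satisfies
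\[
\big\{E(T_2-\aate)^2\big\}^{1/2}\le C\kappa.
\]
If the population is also $(\theta,\eta)$-spread, then $\{E(T_1-\amte)^2\}^{1/2}\le C\kappa/(1-\cos\theta)$.
\item[(b)] There exist $N$, a $(\rho,\eta)$-mechanism with the same means and covariances as a completely randomized experiment on $N$ units, and a compact Hadamard space with the following property. For every estimator $T$, some bounded, $(\theta,\eta)$-spread population satisfies
\[
\aate=\amte\qquad\text{and}\qquad E|T-\aate|\ge\kappa/40.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{transfer}
Consider a sequence of mechanisms with a fixed overlap $\eta$. Suppose that the Horvitz--Thompson means of both arms are consistent in mean square, uniformly over real outcomes in $[-1,1]$. Then $T_2$ is consistent in mean square, uniformly over bounded populations in all Hadamard spaces. The converse holds if $\bar w_T=\bar w_C=1$ for every possible assignment.
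\end{corollary}

Both are proved in Section \ref{pfmain}.

\begin{remark}
Theorem \ref{main} also locates the limit of this transfer when overlap deteriorates. For real outcomes, $\rho\to0$ is enough. A consistency guarantee over all $(\rho,\eta)$-mechanisms and all bounded populations exists if and only if $\log(1/\eta)=o\{\log(1/\rho)\}$.
\end{remark}

\begin{example}\label{hadamard}
Label $N=2^k$ units, $k\ge4$, by the points of $\F_2^k$, and treat a uniformly chosen affine hyperplane. Equivalently, choose a non-constant row of the Sylvester Hadamard matrix and a sign at random. For every real or Hilbert-valued outcome, the difference in means then has exactly the same mean and variance as under complete randomization. Yet Theorem \ref{main}(a) and Theorem \ref{lower}, with $v_x=(x,1)$, show that the minimax error for $\aate$ over bounded populations is of order $1/\log N$. Under complete randomization it is $O(N^{-1/2})$, by Proposition \ref{noloss} below.
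\end{example}

\begin{example}\label{hash}
Label $N=2^k\ge16$ units by the field $\F_N$, and fix $2\le t\le N$. Draw a uniform polynomial $P$ of degree less than $t$, and treat $x$ when the trace of $P(x)$ in $\F_2$ is zero. Any $t$ assignments are independent fair coin flips \citep{Joffe1974}.

The functions $x\mapsto\mathrm{Tr}\,P(x)$ form a translation-invariant $\F_2$-space of dimension $n$, with $k+1\le n\le tk$. Take $v_x$ to be evaluation at $x$, an element of the dual space. The treated $v_x$ annihilate the function that was drawn, so $p_0\ge1-2^{-n}\ge31/32$. By Theorem \ref{lower}, every estimator has worst-case error at least $1/(6t\log_2N)$.
\end{example}

\begin{remark}
The spaces in these examples grow with $N$. Attaching them at the integer points of a ray gives one proper Hadamard space on which all the lower bounds hold. There is no conflict with \citet{Shin2024}, whose outcomes are sampled from a fixed law, whereas ours are fixed and least favorable for each $N$.
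\end{remark}

\subsection{Cases in which the Euclidean rate is retained}

Write $S_\alpha=\slope(\hat f_\alpha,\mu_\alpha)$, $\sigma_1=1$ and $\sigma_2^2=N^{-1}\sum_id(\mu_2,y_i)^2$. Say that a mechanism has \textit{influence at most $b$} if, for all $j$,
\[
\sum_i|\cov(z_i,z_j\mid A)|\le b\,\var(z_j\mid A)
\]
whenever $A$ is an event of positive probability that fixes the assignments of a possibly empty set of units. Conditions of this kind come from the theory of spectral independence \citep{Anari2020}.

Independent assignment has $b=1$. Stratified randomization, with any number of strata of any sizes, has $b=2$, because each row of the conditional covariance sums to zero and its off-diagonal entries are non-positive.

\begin{proposition}\label{noloss}
Consider a $(\rho,\eta)$-mechanism. Let $\kappa'=\rho$ if $M$ is a Hadamard manifold or a Hilbert space. Alternatively, for any Hadamard space, let $\kappa'=b/(2\eta\sqrt N)$ if the mechanism has influence at most $b$. In either case $(ES_\alpha^2)^{1/2}\le\kappa'\sigma_\alpha$, and Theorem \ref{main}(a) holds with $\kappa'$ in place of $\kappa$.
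\end{proposition}

See Section \ref{pfnoloss} for the proof. The manifold case is the familiar tangent space argument, as in \citet{LeGouic2023}. The second case is similar in spirit to the bounds of \citet{Rico2026}.

\subsection{Confidence intervals}

\begin{proposition}\label{ci}
Consider a $(\rho,\eta)$-mechanism, let $\delta\in(0,1)$, and put $c=51\kappa\sqrt{2/\delta}$.
\begin{itemize}
\item[(a)] For every bounded population, $T_2\pm c(1/\bar w_T+1/\bar w_C)$ contains $\aate$ with probability at least $1-\delta$.
\item[(b)] For every population with unique medians, bounded or not, the set
\[
\{d(p,p'):\slope(\hat f_{1C},p)\le c,\ \slope(\hat f_{1T},p')\le c\}
\]
contains $\amte$ with probability at least $1-\delta$.
\item[(c)] In the setting of Theorem \ref{main}(b), suppose that an interval for either estimand has coverage $1-\delta$ on all bounded, $(\theta,\eta)$-spread populations. Then on one of them it has length at least $\kappa/10$ with probability at least $1/2-2\delta$.
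\end{itemize}
\end{proposition}

The proof is in Section \ref{pfci}. We have not optimized the constants, and the intervals are conservative.

\section{Conclusion}

We found the worst-case accuracy with which $\aate$, and under a spread condition $\amte$, can be estimated from bounded outcomes in a Hadamard space, given only bounds on the overlap and covariance of the assignment. The estimators of \citet{Shin2024}, with inverse probability weights, attain it. With fixed overlap, any mechanism whose Horvitz--Thompson means are uniformly consistent remains safe for consistency, but two mechanisms with identical covariances can have errors of orders $N^{-1/2}$ and $1/\log N$.

Several questions remain. Our lower bound uses particular mechanisms, and we do not characterize the minimax rate of each individual mechanism. We do not know whether sub-Gaussian assignment, as provided by the design of \citet{Harshaw2024}, ensures the root-$N$ rate on every Hadamard space. Positively curved spaces, including shape spaces, are not covered here.

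\newpage
\section*{Supplementary materials}
\appendix
\numberwithin{equation}{section}

\section{Miscellaneous}

\subsection{A Hadamard space of flags}\label{building}

Let $V$ be a finite-dimensional vector space over $\F_q$. Let $M(V)$ be the set of non-increasing, left-continuous maps $p$ from $(0,1]$ to the subspaces of $V$. Identify each subspace with the corresponding constant map, and define
\[
\langle p,p'\rangle=\int_0^1\!\!\int_0^1\dim\{p(s)\cap p'(s')\}\,ds\,ds',\qquad
d(p,p')^2=\langle p,p\rangle+\langle p',p'\rangle-2\langle p,p'\rangle.
\]
This is the orthoscheme complex of the subspace lattice, a convex part of a Euclidean building. The next lemma is known \citep{Haettel2016}. We include a proof in the coordinates that we need.

\begin{lemma}\label{flags}
$M(V)$ is a compact Hadamard space. For each basis $(e_j)$ of $V$, the map $x\mapsto p^x$, where $p^x(s)=\mathrm{span}\{e_j:x_j\ge s\}$, embeds the Euclidean cube $[0,1]^{\dim V}$ isometrically.
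\end{lemma}

\begin{proof}
Direct integration gives $\langle p^x,p^{x'}\rangle=x\cdot x'$. Any two chains of subspaces are spanned by subsets of a common basis \citep[Section 4.3]{Abramenko2008}. Thus any two points lie in a common cube, and $d^2$ is positive off the diagonal.

For a subspace $U$, the number $\dim(\mathrm{span}\{e_j:j\in J\}\cap U)$ equals $|J|$ minus the rank of $(e_j)_{j\in J}$ in $V/U$. It is therefore supermodular in $J$, and its Lov\'asz extension $x\mapsto\langle p^x,U\rangle$ is concave \citep{Lovasz1983}. By integration, $x\mapsto\langle p^x,y\rangle$ is concave for every $y\in M(V)$. This is (\ref{cat}) for straight segments in a cube.

The left side of (\ref{cat}) is non-negative, so $d(p_0,p_1)^2\le d(y,p_0)^2/\tau+d(y,p_1)^2/(1-\tau)$ for all $\tau\in(0,1)$. Minimizing over $\tau$ gives the triangle inequality. Finally, $M(V)$ is a finite union of cubes, and hence compact.
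\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{mixing}}\label{pfmixing}

Put $B=1/\eta\ge2$. Let $I,I_1,I_2,\ldots$ be uniform on $\{1,\ldots,N\}$, and let $W,W_1,W_2,\ldots$ be copies of $w$, all independent. Define $g(i,w)=w_i$, so that $0\le g\le B$. By (\ref{rho}) and the Cauchy--Schwarz inequality, all real functions $\phi$ and $\psi$ satisfy
\begin{equation}\label{linear}
\big|E[\phi(I)\{g(I,W)-1\}\psi(W)]\big|\le\rho\,\{E\phi(I)^2\}^{1/2}\{E\psi(W)^2\}^{1/2}.
\end{equation}

For a finite simple bipartite graph $H$, attach a variable $I_a$ to each left vertex $a$ and a variable $W_b$ to each right vertex $b$. Let $\nu(H)=E\prod_{ab\in H}g(I_a,W_b)$, the product being over edges. The first lemma is a counting lemma of the type used for pseudorandom graphs \citep{Chung1989,Conlon2014}. What matters is that the power of $B$ depends on the degrees and not on the number of edges.

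\begin{lemma}\label{count}
Suppose that $H$ has $e$ edges, and that the degrees of the two ends of each edge sum to at most $3m$. Then $|\nu(H)-1|\le(1+\gamma)^e-1$, where $\gamma=\rho B^{3m/2-1}$.
\end{lemma}

\begin{proof}
We use induction on $e$, the case $e=0$ being trivial. Choose an edge $ab$ and condition on all variables except $I_a$ and $W_b$. The product becomes $R\,\phi(I_a)g(I_a,W_b)\psi(W_b)$, where $\phi$ collects the other edges at $a$, $\psi$ collects the other edges at $b$, and $R\ge0$ is constant.

We have $0\le\phi\le B^{\deg a-1}$ and $0\le\psi\le B^{\deg b-1}$. By (\ref{linear}), replacing $g(I_a,W_b)$ by $1$ changes the conditional expectation by at most
\[
R\rho B^{(3m-2)/2}(E\phi\,E\psi)^{1/2}\le R\gamma\,(E\phi+E\psi)/2.
\]
Averaging gives $|\nu(H)-\nu(H-ab)|\le\gamma\{\nu(H_1)+\nu(H_2)\}/2$, where $H_1$ omits all edges at $b$ and $H_2$ omits all edges at $a$. These graphs satisfy the degree condition and have at most $e-1$ edges. Hence
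\[
|\nu(H)-1|\le(1+\gamma)^{e-1}-1+\gamma(1+\gamma)^{e-1}=(1+\gamma)^e-1.\qedhere
\]
\end{proof}

Write $\mathbf I=(I_1,\ldots,I_m)$ and $\mathbf W=(W_1,\ldots,W_m)$.

\begin{lemma}\label{couple}
Suppose that $m\ge6$ and $\rho\le B^{-6m}$. There is a function $Q=Q(\mathbf I,\mathbf W)\ge0$, symmetric in the $I_a$ and symmetric in the $W_b$, such that
\[
E(Q\mid\mathbf I)\le1,\qquad E(Q\mid\mathbf W)\le1,\qquad E\{g(I,W)-g'(I,W)\}^2\le m^{-2},
\]
where $g'(i,w)=E(Q\mid I_1=i,W_1=w)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be as in Lemma \ref{count}, and put $\epsilon=(12m^2\gamma)^{1/2}$. For $m\ge6$,
\begin{equation}\label{small}
(3B^2m^2\epsilon)^2=108m^6\rho B^{3m/2+3}\le108m^6\,2^{3-9m/2}\le1.
\end{equation}
In particular, $\epsilon\le1$ and $2m^2\gamma\le1$. So every graph in Lemma \ref{count} with at most $2m^2$ edges has $|\nu(H)-1|\le4m^2\gamma=\epsilon^2/3$.

Let $\Pi=\prod_{a,b\le m}g(I_a,W_b)$, and let $\Pi'$ be the same product without the factor $g(I_1,W_1)$. Define
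\[
h_1=E(\Pi\mid\mathbf I),\qquad h_2=E(\Pi\mid\mathbf W),\qquad h_3=E(\Pi'\mid I_1,W_1).
\]
The first two moments of $h_1$ are $\nu(K_{m,m})$ and $\nu(K_{m,2m})$, and those of $h_2$ are $\nu(K_{m,m})$ and $\nu(K_{2m,m})$. For $h_3$, the relevant graphs are $K_{m,m}$ with one edge deleted, and two copies of that graph glued at the ends of the deleted edge. All these graphs have at most $2m^2$ edges and satisfy the degree condition. Therefore
\[
E(h_j-1)^2\le\epsilon^2\qquad(j=1,2,3).
\]

Set
\[
Q=\frac{\Pi}{\max(1,h_1)\max(1,h_2)}.
\]
The symmetry and the two conditional bounds are immediate. Since $1-1/(xy)\le(1-1/x)+(1-1/y)$ for $x,y\ge1$,
\[
E(\Pi-Q)\le E(h_1-1)_++E(h_2-1)_+\le2\epsilon.
\]
Now $E(\Pi\mid I_1,W_1)=gh_3$, so $0\le g'\le gh_3$ and $E(gh_3-g')\le2\epsilon$. It follows that
\[
(g'-g)_+\le B|h_3-1|,\qquad(g-g')_+\le\min\{B,\ B|h_3-1|+gh_3-g'\}.
\]
Thus $E(g-g')^2\le B^2\epsilon^2+B(B\epsilon+2\epsilon)\le3B^2\epsilon$, which is at most $m^{-2}$ by (\ref{small}).
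\end{proof}

The next lemma averages over units. It is a stability argument in the sense of \citet{Bousquet2002}, a method applied to Fr\'echet means by \citet{Escande2023} and \citet{Brunel2025}. Fix $v\in M$ and $t>0$. For $x\in[0,\infty)^N$, define
\begin{equation}\label{psi}
\Psi(x)=-\min_{p\in M}\Big\{\sum_ix_i\ell_i(p)+\frac{d(p,v)^2}{2t}\Big\},
\end{equation}
and let $p_x$ be the minimizer. Let $\bar x=(1/N,\ldots,1/N)$, and let $x_{\mathbf I}=m^{-1}\sum_{a\le m}\mathbf e_{I_a}$, where $\mathbf e_i$ is the $i$th coordinate vector.

\begin{lemma}\label{stable}
For $x,x'\in[0,\infty)^N$,
\begin{equation}\label{smooth}
0\le\Psi(x')-\Psi(x)+\sum_i(x_i'-x_i)\ell_i(p_x)\le\frac t2\Big(\sum_i|x_i'-x_i|L_i\Big)^2.
\end{equation}
Moreover, $E\Psi(x_{\mathbf I})\le-\bar\ell(\mu)+tL^2/(2m)$.
\end{lemma}

\begin{proof}
For the left inequality, evaluate the objective for $x'$ at $p_x$. For the right one, let $D=\sum_i|x_i'-x_i|L_i$. By (G2), the objective for $x'$ at any $p$ exceeds its value at $p_x$ by at least $d(p,p_x)^2/(2t)-D\,d(p,p_x)\ge-tD^2/2$.

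Next let $x^j=m^{-1}\sum_{a\le j}\mathbf e_{I_a}+(1-j/m)\bar x$. For $1\le j\le m$, put $x=x^{j-1}-\bar x/m$, which is non-negative. Apply the right inequality in (\ref{smooth}) with $x'=x^j$, and then the left one with $x'=x^{j-1}$:
\[
E\{\Psi(x^j)\mid I_1,\ldots,I_{j-1}\}\le\Psi(x)-\frac{\bar\ell(p_x)}m+\frac{tL^2}{2m^2}\le\Psi(x^{j-1})+\frac{tL^2}{2m^2}.
\]
Sum over $j$, and use $\Psi(\bar x)\le-\bar\ell(\mu)$.
\end{proof}

We now average over assignments as well, and obtain the mixing inequality.

\begin{lemma}\label{mix}
Suppose that $m\ge6$ and $\rho\le B^{-6m}$. For every map $u$ from the values of $w$ to $M$,
\[
E\,\hat\ell(u(w))\ge\bar\ell(\mu)-\frac{2L}m\big\{E\,d(u(w),\mu)^2\big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $v$ be the Fr\'echet mean of $u(w)$, and let $s^2=E\,d(u(w),v)^2\le E\,d(u(w),\mu)^2$. Because $Ew_i=1$, adding constants to the $\ell_i$ changes both sides of the claim equally. We may thus assume that $\ell_i(v)=0$ for all $i$. Then $|\ell_i(p)|\le L_id(p,v)$, and $\Psi\ge0$ for this $v$.

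Following \citet{Sturm2003}, put $U_1=u(W_1)$, and let $U_j$ be the point a fraction $1/j$ of the way from $U_{j-1}$ to $u(W_j)$. By (\ref{cat}) and (G3),
\[
E\,d(U_j,v)^2\le(1-1/j)^2E\,d(U_{j-1},v)^2+s^2/j^2,
\]
so $E\,d(U_m,v)^2\le s^2/m$. Convexity gives $\ell_i(U_m)\le m^{-1}\sum_b\ell_i(u(W_b))$ for every $i$. With (\ref{psi}), this shows that for all values of $\mathbf I$ and $\mathbf W$,
\[
-\frac1{m^2}\sum_{a,b\le m}\ell_{I_a}(u(W_b))\le-\frac1m\sum_{a\le m}\ell_{I_a}(U_m)\le\Psi(x_{\mathbf I})+\frac{d(U_m,v)^2}{2t}.
\]
Multiply by $Q$ from Lemma \ref{couple} and take expectations. By symmetry, the left side becomes $-E\{g'(I,W)\ell_I(u(W))\}$. On the right, both terms are non-negative, the first depends only on $\mathbf I$, and the second only on $\mathbf W$. The factor $Q$ can therefore be dropped, and Lemma \ref{stable} gives
\[
-E\{g'(I,W)\ell_I(u(W))\}\le-\bar\ell(\mu)+\frac{tL^2}{2m}+\frac{s^2}{2tm}.
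\]
The infimum of the right side over $t>0$ is $-\bar\ell(\mu)+Ls/m$.

Finally, $E\,\hat\ell(u(w))=E\{g(I,W)\ell_I(u(W))\}$. By the Cauchy--Schwarz inequality, replacing $g'$ by $g$ costs at most
\[
m^{-1}\big[E\{L_I^2\,d(u(W),v)^2\}\big]^{1/2}=Ls/m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixing}]
Write $S(w)=\slope(\hat\ell,\mu)$ and $\Lambda=\log(1/\rho)/\log B$. We always have $S\le N^{-1}\sum_iw_iL_i$, so $ES^2\le(1+\rho^2)L^2\le2L^2$. If $\Lambda<36$, then $51\kappa\ge51/36>\sqrt2$, and the theorem follows.

Otherwise take $m=\lfloor\Lambda/6\rfloor$. Then $m\ge6$, $\rho\le B^{-6m}$ and $m\ge\Lambda/7$. Fix $\epsilon\in(0,1)$. For each value $w$ with $S(w)>0$, choose a point at which the ratio defining the slope is at least $(1-\epsilon)S(w)$. Let $u(w)$ be the point at distance $\tau S(w)$ from $\mu$ on the geodesic toward it. A common $\tau>0$ exists because $w$ has finitely many values. If $S(w)=0$, let $u(w)=\mu$. By convexity,
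\begin{equation}\label{descent}
d(u(w),\mu)=\tau S(w),\qquad\hat\ell(\mu)-\hat\ell(u(w))\ge(1-\epsilon)\tau S(w)^2.
\end{equation}
Since $E\hat\ell(\mu)=\bar\ell(\mu)$, Lemma \ref{mix} gives $(1-\epsilon)ES^2\le(2L/m)(ES^2)^{1/2}$. Letting $\epsilon\to0$, we obtain $(ES^2)^{1/2}\le2L/m\le14\kappa L$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{pflower}

We first convert slopes into distances. The lemma is used here for uniqueness of medians, and in the next subsection for upper bounds.

\begin{lemma}\label{convert}
Let $w\in[0,1/\eta]^N$. If $\bar w>0$, then $d(\hat\mu_2,\mu_2)\le S_2/\bar w$. If $\bar w\ge1/2$ and the population is bounded and $(\theta,\eta)$-spread, then every minimizer $\hat\mu_1$ satisfies
\[
d(\hat\mu_1,\mu_1)\le\frac{8S_1}{1-\cos\theta}.
\]
In particular, the medians of such a population are unique.
\end{lemma}

\begin{proof}
Let $\gamma$ be the unit-speed geodesic from $\mu_\alpha$ to $\hat\mu_\alpha$, and assume that its length $D$ is positive. Put $\phi=\hat f_\alpha\circ\gamma$. Then $-S_\alpha\le\phi'(0+)\le\phi'(D-)\le0$.

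For $\alpha=2$, the function $\phi(s)-\bar ws^2/2$ is convex by (G1). Hence $\phi'(0+)\le\phi'(D-)-\bar wD$, which gives $\bar wD\le S_2$.

For $\alpha=1$, let $h_i(s)=d(\gamma(s),y_i)$ and $a_i=h_i'(0+)\in[-1,1]$. By (G1),
\[
h_i(D)^2\ge\{h_i(0)+a_iD\}^2+(1-a_i^2)D^2.
\]
Also $h_i(D)\le1$ by (G4). Factoring the difference of squares, we get
\begin{equation}\label{curved}
h_i(D)\ge h_i(0)+a_iD+(1-a_i^2)D^2/2.
\end{equation}
Let $J=\{i:a_i<-\cos\theta\}$. Units with $y_i=\mu_1$ have $a_i=1$, so the spread condition gives $N^{-1}\sum_{i\in J}w_i\le1/8$. Since $N^{-1}\sum_iw_ia_i=\phi'(0+)\le0$,
\[
\frac1N\sum_{i\notin J}w_i(1-a_i)\ge\bar w-\frac28\ge\frac14,\qquad\text{and so}\qquad\frac1N\sum_iw_i(1-a_i^2)\ge\frac{1-\cos\theta}4.
\]
Averaging (\ref{curved}) with weights $w_i$ yields $0\ge\phi(D)-\phi(0)\ge-S_1D+(1-\cos\theta)D^2/8$, as claimed. For uniqueness, take $w=(1,\ldots,1)$, for which $S_1=0$.
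\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose a basis of $\F_q^n$ among the $v_i$. Each image of this basis under the group has at most $\dim U$ members in a given subspace $U$. Averaging over the group gives
\begin{equation}\label{dense}
\frac1N\#\{i:v_i\in U\}\le\frac{\dim U}n.
\end{equation}

\textit{The populations.} Let $V=\F_q^{n+1}$, and fix a one-dimensional subspace $y_0\subset V$. To each injective linear map $\varphi:\F_q^n\to V$, associate the population in $M(V)$ given by
\[
r_{Ti}=y_i=\mathrm{span}\{\varphi(v_i)\},\qquad r_{Ci}=y_0.
\]
Its diameter is $\sqrt2$, and we rescale at the end. Let $X$ be the image of $\varphi$. Define $\mu\in M(V)$ by $\mu(s)=X$ for $s\le1/n$ and $\mu(s)=\{0\}$ otherwise. Then $\langle\mu,\mu\rangle=\langle\mu,y_i\rangle=1/n$, and $d(\mu,y_i)^2=1-1/n$ for $i\ge1$.

Applying (\ref{dense}) to $\varphi^{-1}(p(s))$ and integrating over $s$ gives $N^{-1}\sum_i\langle p,y_i\rangle\le\langle p,\mu\rangle$ for all $p$. Therefore
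\[
\frac1N\sum_{i=1}^Nd(p,y_i)^2\ge d(p,\mu)^2+1-\frac1n,
\]
and $\mu$ is the Fr\'echet mean of the treated arm. All these $y_i$ are equally far from $\mu$, so the directional derivatives of $f_1$ at $\mu$ are positive multiples of those of $f_2$. By convexity, $\mu$ is also a geometric median.

For distinct $i,j\ge1$, the points $\mu,y_i,y_j$ lie in one cube of Lemma \ref{flags}: extend $\varphi(v_i),\varphi(v_j)$ to a basis of $X$ and then of $V$. The angle between $y_i$ and $y_j$ at $\mu$ thus has cosine $-1/(n-1)<0$. A geodesic from $\mu$ can therefore make an angle below $\pi/4$ with at most one of the $y_i$, and $1\le\eta N/8$. The control arm is constant. So the population is $(\pi/4,\eta)$-spread, and its medians are unique by Lemma \ref{convert}. Consequently,
\[
\aate=\amte=d(\mu,y_0)=
\begin{cases}
\tau_0=(1+1/n)^{1/2}&\text{if }y_0\not\subset X,\\
\tau_1=(1-1/n)^{1/2}&\text{if }y_0\subset X,
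\end{cases}
\]
and $\tau_0-\tau_1\ge1/n$.

\textit{Two priors.} Under prior $0$, draw $\varphi$ uniformly subject to $y_0\not\subset X$. Under prior $1$, draw it uniformly subject to $y_0\subset X$. In both cases $\varphi$ is independent of $Z$.

Fix an assignment whose treated vectors span a proper subspace $U$. The observed outcomes are then a function of $\varphi|_U$. Let $\mathcal J$ be the set of linear injections $U\to V$ whose image does not contain $y_0$. The stabilizer of $y_0$ in $GL(V)$ acts transitively on $\mathcal J$ and preserves both priors.

Under prior $0$, $\varphi|_U$ is therefore uniform on $\mathcal J$. Under prior $1$, $\varphi^{-1}(y_0)$ is a uniform one-dimensional subspace of $\F_q^n$. It lies in $U$ with probability at most $(q^{n-1}-1)/(q^n-1)<1/2$. Given that it does not, $\varphi|_U$ is again uniform on $\mathcal J$.

The two laws of the data thus dominate a common measure of mass $p_0/2$. Integrating $|T-\tau_0|+|T-\tau_1|\ge1/n$ against this measure gives
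\[
E_0|T-\tau_0|+E_1|T-\tau_1|\ge\frac{p_0}{2n}.
\]
Some population therefore has expected error at least $p_0/(4n)$. Dividing the metric by $\sqrt2$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{transfer}}\label{pfmain}

\begin{proof}[Proof of Theorem \ref{main}(a)]
For $\alpha=1$, apply Theorem \ref{mixing} to $\ell_i=d(\cdot,y_i)$. For $\alpha=2$, apply it to $\ell_i=d(\cdot,y_i)^2/2$ on the closed ball of radius $\epsilon$ about $\mu_2$. This ball is a Hadamard space, and on it we may take $L_i=d(\mu_2,y_i)+\epsilon$. The slope is local, so letting $\epsilon\to0$ gives
\begin{equation}\label{score}
(ES_\alpha^2)^{1/2}\le51\kappa\sigma_\alpha\qquad(\alpha=1,2).
\end{equation}

For a bounded population, (G4) shows that $\sigma_2\le1$, and that the estimators and estimands lie in $[0,1]$. By (\ref{rho}) and Chebyshev's inequality, $\min(\bar w_T,\bar w_C)<1/2$ has probability at most $8\rho^2$. Outside this event, Lemma \ref{convert} and the triangle inequality give
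\[
|T_2-\aate|\le2(S_{2T}+S_{2C}),\qquad|T_1-\amte|\le\frac{8(S_{1T}+S_{1C})}{1-\cos\theta},
\]
the second under the spread condition. The result follows from (\ref{score}) and $\rho\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $q$ be the power of $2$ in $(1/(2\eta),1/\eta]$. Then $q\ge2$ and $q^2\ge1/\eta$. Put
\[
k=\max\Big\{5,\ 1+\Big\lceil\frac{2\log(1/\rho)}{\log q}\Big\rceil\Big\},\qquad N=q^k,\qquad n=k+1.
\]
We have $\eta N\ge q^{k-1}/2\ge8$ and $n\le\max\{6,\,3+4\log(1/\rho)/\log(1/\eta)\}\le7/\kappa$.

Label the units by $\F_q^k$, and treat a uniformly chosen affine hyperplane. Exactly $N/q$ units are treated, and $\pi_i=1/q\in[\eta,1-\eta]$. The affine group is transitive on ordered pairs of distinct units, so all pairs have the same probability of being treated together. The covariance is therefore that of complete randomization. The largest eigenvalue of $\cov(w_T)/N$ is
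\[
\frac{q-1}{N-1}\le q^{1-k}\le\rho^2,
\]
and $\cov(w_C)=\cov(w_T)/(q-1)^2$. So this is a $(\rho,\eta)$-mechanism.

The vectors $v_x=(x,1)$ span $\F_q^n$ and are pairwise non-proportional. They are permuted transitively by the linear maps $(x,s)\mapsto(x+sa,s)$, $a\in\F_q^k$. The treated vectors always lie in a linear hyperplane. Theorem \ref{lower} with $p_0=1$ gives the lower bound $\kappa/(28\sqrt2)\ge\kappa/40$. Finally, a $(\pi/4,\eta)$-spread population is $(\theta,\eta)$-spread.
\end{proof}

\begin{proof}[Proof of Corollary \ref{transfer}]
For either arm, let $N\rho_0^2>0$ be the largest eigenvalue of $\cov(w)$, with eigenvector $a$ normalized by $\sum_ia_i^2=N$. Since $\var(w_i)\le1/\eta$,
\[
N\rho_0^2|a_i|=\Big|\cov\Big(w_i,\sum_ja_jw_j\Big)\Big|\le\eta^{-1/2}N\rho_0.
\]
The real outcomes $\eta^{1/2}\rho_0a_i$ thus lie in $[-1,1]$, and their Horvitz--Thompson mean has variance $\eta\rho_0^4$. The hypothesis forces $\rho_0\to0$ in both arms, and Theorem \ref{main}(a) applies.

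For the converse, given $a\in[-1,1]^N$, take $M=\mathbb{R}$, $r_{Ti}=(1+a_i)/2$ and $r_{Ci}=0$. Then $T_2-\aate$ is half the error of the treated Horvitz--Thompson mean of $a$. The control arm is symmetric.
\end{proof}

\subsection{Proof of Proposition \ref{noloss}}\label{pfnoloss}

\begin{proof}
Suppose first that $M$ is a Hadamard manifold or a Hilbert space. By optimality of $\mu_\alpha$, there are subgradients $\xi_i$ of $d(\cdot,y_i)^\alpha/\alpha$ in the tangent space at $\mu_\alpha$ with $\sum_i\xi_i=0$. They satisfy $N^{-1}\sum_i\|\xi_i\|^2\le\sigma_\alpha^2$. The vector $N^{-1}\sum_iw_i\xi_i$ has mean zero and is a subgradient of $\hat f_\alpha$, so its norm bounds $S_\alpha$. Applying (\ref{rho}) to each coordinate gives $ES_\alpha^2\le\rho^2\sigma_\alpha^2$.

Now suppose that the influence is at most $b$. Work in the setting of Theorem \ref{mixing}, with $v=\mu$ in (\ref{psi}) and $\ell_i(\mu)=0$, so that $\Psi(\bar x)=0$. Reveal the assignments in an independent, uniformly random order. The conditional expectations of $w/N$ form a non-negative martingale from $\bar x$ to $w/N$.

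At a given step, let $R$ be the set of unrevealed units, and let $(c_{ij})$ be the conditional covariance of $Z$. Revealing $j$ changes the conditional mean of $z_i$ by $\Delta_i=(z_j-Ez_j)c_{ij}/c_{jj}$, with expectations conditional on the past and $\Delta_i=0$ if $c_{jj}=0$. By the Cauchy--Schwarz inequality and the influence bound,
\[
E\Big(\sum_i|\Delta_i|L_i\Big)^2\le b\sum_i|c_{ij}|L_i^2.
\]
Average over $j\in R$, and use the influence bound again together with $c_{ii}\le1/4$. The result is at most $b^2(4|R|)^{-1}\sum_{i\in R}L_i^2$, whose expectation is $b^2L^2/4$.

Coordinate $i$ of the martingale changes by at most $|\Delta_i|/(\eta N)$. The linear term in (\ref{smooth}) has conditional mean zero, so summing over the $N$ steps gives
\[
E\Psi(w/N)\le\frac t2\cdot\frac{b^2L^2}{4\eta^2N}=\frac t2\kappa'^2L^2.
\]
For fixed $\epsilon$ and small $t$, the points in (\ref{descent}) with $\tau=t$ show that $\Psi(w/N)\ge(1/2-\epsilon)tS^2$. Letting $\epsilon\to0$ gives $ES^2\le\kappa'^2L^2$, and the bound on $S_\alpha$ follows as in (\ref{score}).

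In both cases $\var(\bar w)\le\kappa'^2$; in the second, this is because $\var(\bar w)\le b/(4\eta^2N)$ and $b\ge1$. The proof of Theorem \ref{main}(a) therefore applies with $\kappa'$ in place of $\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{ci}}\label{pfci}

\begin{proof}
When $\sigma_\alpha\le1$ in both arms, (\ref{score}) and Markov's inequality give $\max(S_{\alpha T},S_{\alpha C})\le c$ with probability at least $1-\delta$. For $\alpha=1$ this is (b). For $\alpha=2$ it gives (a) by Lemma \ref{convert}, with the convention $1/0=\infty$.

For (c), use the common measure in the proof of Theorem \ref{lower}, which here has mass $1/2$. The interval misses each of the two values of the estimand on a set of measure at most $\delta$. It therefore contains both on a set of measure at least $1/2-2\delta$. This event has at least that probability under either prior, and hence under some population. After rescaling, the two values differ by at least $1/(\sqrt2\,n)\ge\kappa/10$.
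\end{proof}

\end{document}
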